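\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ld}{{\bf L^2}}
\newcommand{\Real}{{\rm Real}}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}

\title{Phase Harmonic Stability from an Orthogonality Relation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rectifier placed after a bank of band-pass filters acts on the phase of their
analytic outputs, through a periodic filter $h$. Mallat, Zhang and Rochette
proved that such phase filters give bi-Lipschitz and invertible
representations. They bound each phase harmonic with a maximization in three
variables, and then sum these bounds. We give a shorter proof, which needs no
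estimate on higher harmonics. A change of modulus moves the output along $h$,
a change of phase moves it along $h'$, and these two functions are orthogonal.
An integration over a segment then gives the upper Lipschitz bound. It also
lowers the original constant to $\max(\|h\|,\|h'\|)$, which is optimal for
every filter.

\medskip
\noindent{\it Keywords:} Phase harmonics, rectifiers, bi-Lipschitz maps,
wavelets
\end{abstract}

\section{Introduction}

The phases of wavelet coefficients carry much of the geometry of a signal, but
they are discontinuous where the coefficients vanish. Phase filters were
introduced in \citep{MZR} to retain this information in a stable form. They
encode a complex coefficient by a periodic function $h$, which is translated
by the phase and multiplied by the modulus. A rectified convolutional layer is
the basic example. The main theorem of that paper, in its Section 2.4, gives
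explicit lower and upper Lipschitz bounds for this encoding. The stability of
the signal representation and of its autocorrelations is derived from it.

The difficulty lies in the upper bound. The original proof expands the encoding
over the phase harmonics $[z]^k$, which multiply the phase of $z$ by $k$ and
keep its modulus. A lemma bounds the Lipschitz constant of each harmonic, by
maximizing a trigonometric quotient over two moduli and an angle. This
maximization is only outlined. The bounds are then summed over $k$, which
gives a constant that is not optimal in general. For the rectifier, the better
constant $1/2$ is stated in \citep{MZR} and attributed to a companion work
\citep{ZhangMallat}, whose proof we have not consulted.

A second proof can be assembled from results established for other purposes,
although we have not seen it written for phase filters. An identity for
homogeneous extensions reduces the problem to coefficients of modulus one
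\citep[Lemma 12 and Theorem 13]{CIM}. On the circle, one applies an inequality
on the chords of closed curves \citep[Theorem 2.2]{ACFGH}, which goes back to
\citep{Luko}. This route does reach the optimal constant, but the work is now
in the chord inequality. That inequality is proved in \citep{ACFGH} either
harmonic by harmonic, with an induction giving
$|\sin ks|\leq |k|\,|\sin s|$, or with a maximum principle.

Both proofs compare the outputs at two distant points. Since the complex plane
is convex, it is enough to bound a derivative. We show that the norm of this
derivative is given exactly by the Pythagorean theorem, because a periodic
function is orthogonal to its derivative. No maximization or trigonometric
inequality remains, and there are no harmonic bounds to sum. The lemma on
harmonics and the chord inequality both become particular cases.

Differentiating in polar coordinates is a classical idea. It is the usual way
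to study the winding map of quasiregular theory \citep{Rickman}, which in the
plane is $z\mapsto[z]^k$. Our contribution is to apply it to the whole phase
filter, instead of its harmonics. The lower bound and the passage from
coefficients to signals were already short. For these steps we keep the ideas
of \citep{MZR}, and we include complete proofs.

Section \ref{filters} proves the bi-Lipschitz theorem and shows that the new
upper constant is optimal. Section \ref{signals} derives the inversion and
stability of the signal representation, and the continuity of its means and
autocorrelations.

\medskip
{\bf Notations:} A complex number is written $z=|z|\,e^{i\varphi(z)}$, with
$\varphi(0)=0$, and $z^*$ is its conjugate. Norms and Fourier coefficients of
$2\pi$ periodic functions are normalized by
$\|g\|^2=\frac1{2\pi}\int_0^{2\pi}|g(\alpha)|^2\,d\alpha$ and
$\widehat g(k)=\frac1{2\pi}\int_0^{2\pi}g(\alpha)\,e^{-ik\alpha}\,d\alpha$.
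Signals $x\in\Ld(\R^d)$ have their usual norm, and
$\widehat x(\om)=\int x(u)\,e^{-i\om\cdot u}\,du$.
A dot denotes a derivative in $t$.

\section{Phase Filters}
\label{filters}

This section deals with a single complex coefficient. Section \ref{defs}
recalls the definitions of \citep{MZR}. Section \ref{main} contains the whole
proof of the theorem, and Section \ref{optimal} examines its constants.

\subsection{Rectifiers and General Filters}
\label{defs}

A phase filter is a real $2\pi$ periodic function $h$ with $\|h\|<\infty$. It
associates to each $z\in\C$ the periodic function
\begin{equation}
\label{Hdef}
Hz(\alpha)=|z|\,h(\alpha-\varphi(z)).
\end{equation}
If a non-linearity $\rho$ satisfies $\rho(\beta a)=\beta\rho(a)$ for
$\beta\geq0$, then $\rho(\Real(e^{-i\alpha}z))=Hz(\alpha)$ with
$h(\alpha)=\rho(\cos\alpha)$. The rectifier $\rho(a)=\max(a,0)$ thus
corresponds to $h(\alpha)=\max(\cos\alpha,0)$.

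\paragraph{Constants}
We set $\|h'\|^2=\sum_k k^2\,|\widehat h(k)|^2$. By the Parseval formula, this
is the squared norm of the weak derivative of $h$ if that derivative is square
integrable. Otherwise it is infinite and the upper bounds below are void. The
constant $\kappa$ of \citep{MZR} and our constant $B$ are
\[
\kappa=\Big(|\widehat h(0)|^2+\|h'\|^2\Big)^{1/2}
\quad\mbox{and}\quad
B=\max(\|h\|,\|h'\|).
\]
Since $\|h\|^2=\sum_k|\widehat h(k)|^2$ and $k^2\geq1$ for $k\neq0$, we have
$B\leq\kappa$.

\subsection{Orthogonal Derivatives and Bi-Lipschitz Bounds}
\label{main}

The next statement is the theorem of \citep{MZR}, strengthened by replacing
$\kappa$ with $B$.

\begin{theorem}
\label{bilip}
Let $h$ be a phase filter. All complex numbers $z$ and $z'$ satisfy
\begin{equation}
\label{norm}
\|Hz\|=\|h\|\,|z|
\end{equation}
and
\begin{equation}
\label{bounds}
\sqrt2\,|\widehat h(1)|\,|z-z'|\;\leq\;\|Hz-Hz'\|\;\leq\;B\,|z-z'|.
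\end{equation}
The rectifier has $\|h\|=B=1/2$, $\widehat h(1)=1/4$ and
$\kappa=\sqrt{1/4+1/\pi^2}$.
\end{theorem}

{\it Proof:} A translation by $\varphi(z)$ preserves the norm and multiplies
the first Fourier coefficient by $e^{-i\varphi(z)}$. This gives (\ref{norm})
and
\begin{equation}
\label{first}
\widehat{Hz}(1)=\widehat h(1)\,z^*.
\end{equation}
The coefficients of the real function $Hz-Hz'$ at $k=\pm1$ thus have modulus
$|\widehat h(1)|\,|z-z'|$, and the lower bound is the Bessel inequality.

For the upper bound, first take $h$ smooth, and let $z_t=z+t(z'-z)$ for
$0\leq t\leq1$. If this segment avoids $0$, then $z_t=r\,e^{i\theta}$ where
$r>0$ and $\theta$ are smooth functions of $t$, with
$\dot r^2+r^2\dot\theta^2=|\dot z_t|^2=|z-z'|^2$. Differentiating
$Hz_t(\alpha)=r\,h(\alpha-\theta)$ gives
\[
\partial_tHz_t(\alpha)
=\dot r\,h(\alpha-\theta)-r\dot\theta\,h'(\alpha-\theta).
\]
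The two terms are orthogonal, because
$\int_0^{2\pi}h\,h'=\frac12\int_0^{2\pi}(h^2)'=0$. Hence
\begin{equation}
\label{speed}
\|\partial_tHz_t\|^2
=\dot r^2\,\|h\|^2+r^2\dot\theta^2\,\|h'\|^2\;\leq\;B^2\,|z-z'|^2,
\end{equation}
and $\|Hz-Hz'\|\leq\int_0^1\|\partial_tHz_t\|\,dt\leq B\,|z-z'|$.
If the segment contains $0$, then (\ref{norm}) gives
$\|Hz-Hz'\|\leq\|h\|\,(|z|+|z'|)=\|h\|\,|z-z'|$.
A general $h$ is the limit in norm of its Fourier partial sums. They are smooth
and their constants are at most $B$, so the bound passes to the limit.

For the rectifier, $(h,h')=(\cos,-\sin)$ on $(-\pi/2,\pi/2)$ and both vanish on
the other half period. Integrating gives
$\|h\|^2=\|h'\|^2=\widehat h(1)=1/4$ and $\widehat h(0)=1/\pi$. $\Box$

\subsection{Optimality and Particular Filters}
\label{optimal}

\paragraph{Optimal constants}
The two terms of (\ref{speed}) correspond to radial and angular displacements,
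and each one forces a part of $B$. For $z'=0$ and $z\neq0$, the ratio
$\|Hz-Hz'\|/|z-z'|$ equals $\|h\|$. For $z=1$ and $z'=e^{is}\neq1$, its square
is
\begin{equation}
\label{circle}
\sum_{k\in\Z}|\widehat h(k)|^2\,\frac{|1-e^{-iks}|^2}{|1-e^{is}|^2}.
\end{equation}
By the Fatou lemma, the lower limit of this sum as $s\to0$ is at least
$\|h'\|^2$. Thus $B$ is the smallest upper constant for every $h$, and $H$ is
Lipschitz if and only if $\|h'\|<\infty$.

At $s=\pi$, the sum (\ref{circle}) is the energy of the odd harmonics of $h$.
For the rectifier, $h(\alpha)-h(\alpha+\pi)=\cos\alpha$, so these harmonics
reduce to $k=\pm1$ and the lower bound of (\ref{bounds}) is attained. Its
optimal constants are therefore $1/(2\sqrt2)$ and $1/2$, whereas
$\kappa\approx0.59$.

\paragraph{Harmonics and chords}
The inequalities on which the two other proofs rely can now be read from
Theorem \ref{bilip}. Let $[z]^k=|z|\,e^{ik\varphi(z)}$. If
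$h(\alpha)=\sqrt2\cos k\alpha$ with $k\neq0$, then $B=|k|$ and
$Hz(\alpha)=\sqrt2\,\Real(e^{-ik\alpha}[z]^k)$. Together with $h=1$ for $k=0$,
this gives the lemma of \citep{MZR}:
\[
|[z]^k-[z']^k|\leq\max(1,|k|)\,|z-z'|.
\]
For any $h$, the filter $h-\widehat h(0)$ has $B=\|h'\|$. Choosing $z=1$ and
$z'=e^{is}$ gives the chord inequality of \citep{ACFGH}:
\[
\|h-h(\cdot-s)\|\leq2\,|\sin(s/2)|\,\|h'\|.
\]

\section{Stable Signal Representations}
\label{signals}

We now apply $H$ to all the coefficients of a filter bank. Section
\ref{inversion} integrates Theorem \ref{bilip} over these coefficients, and
Section \ref{correl} considers their means and autocorrelations. The
deductions follow \citep{MZR}, with $B$ in place of $\kappa$.

\subsection{Filter Banks and Inversion}
\label{inversion}

A countable family of complex filters $\{\psi_\la\}_{\la\in\Lambda}$ defines
the representation
\[
Ux(u,\la,\alpha)=H\big(x\star\psi_\la(u)\big)(\alpha),
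\quad\mbox{with}\quad
\|Ux\|^2=\sum_{\la\in\Lambda}\int\|Ux(u,\la,\cdot)\|^2\,du.
\]
Its Fourier coefficients in $\alpha$ are denoted by $\widehat Ux(u,\la,k)$.
We assume the Littlewood-Paley condition: for some $0\leq\eta<1$ and almost
every $\om$,
\begin{equation}
\label{LP}
(1-\eta)^2\leq S(\om)\leq(1+\eta)^2,
\quad\mbox{where}\quad
S(\om)=\frac12\sum_{\la\in\Lambda}
\Big(|\widehat\psi_\la(\om)|^2+|\widehat\psi_\la(-\om)|^2\Big).
\end{equation}
Let $\overline\psi_\la$ be the dual filter whose Fourier transform is
$\widehat\psi_\la^{\,*}/S$.

\begin{corollary}
\label{Ubilip}
Under (\ref{LP}), all real signals $x$ and $x'$ in $\Ld(\R^d)$ satisfy
\begin{equation}
\label{Unorm}
\|h\|\,(1-\eta)\,\|x\|\leq\|Ux\|\leq\|h\|\,(1+\eta)\,\|x\|
\end{equation}
and
\begin{equation}
\label{Ulip}
\sqrt2\,|\widehat h(1)|\,(1-\eta)\,\|x-x'\|
\leq\|Ux-Ux'\|\leq B\,(1+\eta)\,\|x-x'\|.
\end{equation}
If moreover $\widehat h(1)\neq0$ then, with convergence in $\Ld(\R^d)$,
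\begin{equation}
\label{inverse}
x=\sum_{\la\in\Lambda}\Real\Big(\frac1{\widehat h(1)^*}\,
\widehat Ux(\cdot,\la,1)^*\star\overline\psi_\la\Big).
\end{equation}
\end{corollary}

{\it Proof:} If $y$ is real then $|\widehat y|$ is even, so the Plancherel
formula gives
\[
\sum_{\la\in\Lambda}\|y\star\psi_\la\|^2
=(2\pi)^{-d}\int|\widehat y(\om)|^2\,S(\om)\,d\om,
\]
which lies between $(1-\eta)^2\|y\|^2$ and $(1+\eta)^2\|y\|^2$. Square
(\ref{norm}) and (\ref{bounds}) at $z=x\star\psi_\la(u)$ and
$z'=x'\star\psi_\la(u)$, integrate in $u$ and sum over $\la$. Taking $y=x$ and
$y=x-x'$ yields (\ref{Unorm}) and (\ref{Ulip}).

By (\ref{first}), the term of index $\la$ in (\ref{inverse}) is
$\Real(x\star\psi_\la\star\overline\psi_\la)$. Its Fourier transform is
\[
\widehat x(\om)\,\frac{m_\la(\om)+m_\la(-\om)}2,
\quad\mbox{where}\quad
m_\la=\widehat\psi_\la\,\widehat{\overline\psi_\la}\geq0.
\]
The factors multiplying $\widehat x(\om)$ are non-negative and sum to $1$.
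Dominated convergence proves (\ref{inverse}). $\Box$

\medskip
The dual filters of \citep{MZR} have the denominator
$\sum_\la|\widehat\psi_\la|^2$ instead of $S$. The same proof applies to them
whenever this denominator is non-zero almost everywhere, since then
$\sum_\la m_\la=1$. Dividing by $S$ also covers filter banks supported in a
half space of frequencies.

\subsection{Means and Autocorrelations}
\label{correl}

At each position $u$, we regard $Ux(u)$ as a vector indexed by $(\la,\alpha)$.
Inner products are computed with a sum over $\la$ and an integral against
$d\alpha/2\pi$. Let $a\otimes b$ be the operator
$v\mapsto\langle v,b\rangle\,a$, and let $\|\cdot\|_{2,2}$ be the operator
norm. The autocorrelation and the mean are
\[
Cx=\int Ux(u)\otimes Ux(u)\,du
\quad\mbox{and}\quad
Mx=\int Ux(u)\,du.
\]
For the mean, signals are defined on $[0,L]^d$, convolutions are periodic, and
(\ref{LP}) is imposed at the frequencies $\om\in(2\pi/L)\,\Z^d$. The proof of
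Corollary \ref{Ubilip} then holds with Fourier series in place of Fourier
integrals.

\begin{corollary}
Under (\ref{LP}), all real square integrable signals $x$ and $x'$ satisfy
\begin{gather*}
\|Mx-Mx'\|\leq B\,(1+\eta)\,L^{d/2}\,\|x-x'\|,\\
(1-\eta)^2\,\|h\|^2\,\|x\|^2\leq{\rm Trace}(Cx)
\leq(1+\eta)^2\,\|h\|^2\,\|x\|^2,\\
\|Cx-Cx'\|_{2,2}\leq B\,\|h\|\,(1+\eta)^2\,\|x-x'\|\,(\|x\|+\|x'\|).
\end{gather*}
\end{corollary}

{\it Proof:} The Cauchy-Schwarz inequality in $u$ gives
$\|Mx-Mx'\|\leq L^{d/2}\,\|Ux-Ux'\|$. Since $a\otimes a$ has trace $\|a\|^2$,
we have ${\rm Trace}(Cx)=\|Ux\|^2$. Finally,
\[
a\otimes a-b\otimes b=a\otimes(a-b)+(a-b)\otimes b
\]
has an operator norm at most $\|a-b\|\,(\|a\|+\|b\|)$. Setting $a=Ux(u)$ and
$b=Ux'(u)$ and applying the Cauchy-Schwarz inequality again gives
\[
\|Cx-Cx'\|_{2,2}\leq\|Ux-Ux'\|\,(\|Ux\|+\|Ux'\|).
\]
The three statements now follow from (\ref{Unorm}) and (\ref{Ulip}). $\Box$

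\medskip
Since $\|h\|\leq B\leq\kappa$, these bounds contain the continuity theorem of
\citep[Section 4.2]{MZR}, where the constants are $\kappa$ for the mean and
$\kappa^2$ for the autocorrelation.

\end{document}
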